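\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Y{\mathcal{Y}}
\def\eps{\varepsilon}

\begin{document}

\title{Networks of spherical perceptrons as storage memories\\ with limited errors: the exact capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

A network of $n$ spherical perceptrons without self-couplings can turn about $2n$ random patterns into fixed points. The classical theory of optimal storage with errors examines one site at a time. We treat the whole network, and count a pattern as stored if some fixed point differs from it in at most $k$ bits. The patterns are independent uniform sign vectors, and their number is proportional to $n$. At zero margin, with $k=(s+o(1))\log_3\ln n$, we prove that the capacity per neuron is exactly $\max\{2,1/(1-s)\}$ for $s<1$ and is infinite for $s\ge1$. At a fixed margin $\kappa>0$ it equals Gardner's error-free value for all $k=o(n)$. At margin $n^{-\gamma}$, $0<\gamma<1/2$, it passes from $2$ to infinity at $k=n^{1-2\gamma}$, up to logarithmic factors. The upper bounds hold even if the network chooses which patterns to keep. The results concern fixed points and make no claim about basins of attraction.

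\vspace*{0.2in}\noindent{\bf Index Terms: Perceptron networks with errors; storage capacity; fixed points}.

\section{Introduction}

Gardner \cite{Gar} computed how many random patterns a recurrent threshold network can hold as fixed points. Without errors this is a question about one perceptron, because the conditions at different sites involve different couplings. Gardner and Derrida \cite{GD} then let a perceptron fail on a fraction of the patterns. Stojnic \cite{Sto} proved that their prediction is an upper bound and gave a method for lowering it.

With errors, however, one site no longer describes the memory. Different sites may fail on different patterns, so that no pattern is a fixed point. A wrong bit at one site also changes the input of all the others. We therefore ask how many patterns can be placed within $k$ bits of true fixed points of one network. This problem does not split over the sites, and the positions of the errors may be chosen together with the couplings.

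We solve it for linearly many independent uniform $\pm1$ patterns, with no self-couplings and arbitrary thresholds. The main result is that at zero margin, with $k=(s+o(1))\log_3\ln n$, the capacity per neuron is
\begin{equation}\label{eq:main}
\alpha_{net}(s)=\begin{cases}2,&0\le s\le 1/2,\\ 1/(1-s),&1/2\le s<1,\\ \infty,&s\ge1.\end{cases}
\end{equation}
Thus Gardner's value survives up to $\frac12\log_3\ln n$ wrong bits per pattern, and twice as many remove every linear bound. Positive margins behave differently. At a fixed $\kappa>0$, even $o(n)$ wrong bits per pattern gain nothing. At $\kappa=n^{-\gamma}$, $0<\gamma<1/2$, the critical number of wrong bits is $\kappa^2n$ up to logarithmic factors. As a special case we find the capacity when a fraction $f$ of the patterns may be lost and the rest must be exact fixed points. For each fixed $\kappa\ge0$ it is Gardner's value divided by $1-f$, so the freedom to select the lost patterns gives no gain.

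Section \ref{sec:setup} defines the model and Section \ref{sec:known} reviews earlier work. Section \ref{sec:mech} explains why errors can help a network. The upper bound in (\ref{eq:main}) is proved in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:pos} treats positive margins, and Section \ref{sec:conc} lists what remains open.

\section{Mathematical setup of a perceptron network}\label{sec:setup}

A \emph{network} consists of couplings $X_{ji}$ and thresholds $T_i\in\R$, $1\le i,j\le n$, with $X_{ii}=0$ and $\sum_jX_{ji}^2=1$. It updates a state $\sigma\in\{-1,1\}^n$ by $\sigma_i\leftarrow\mathrm{sign}(\sum_jX_{ji}\sigma_j-T_i)$. For a margin $\kappa\ge0$, the state $\sigma$ is \emph{$\kappa$-stable} if
\begin{equation}
\sigma_i\Big(\sum_jX_{ji}\sigma_j-T_i\Big)>\kappa,\qquad 1\le i\le n.
\end{equation}
The patterns $H_1,\dots,H_m$ are the rows of a matrix $H$ of independent uniform signs, where $m=\lfloor\alpha n\rfloor$ and $\alpha$ is fixed. A network \emph{stores} $H_\mu$ if it has a $\kappa$-stable state within Hamming distance $k$ of $H_\mu$. Let $N$ be the largest number of the $m$ patterns that a single network stores. Both $\kappa$ and $k$ may depend on $n$.

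We write whp for ``with probability tending to one''. We say that \emph{the capacity is} $\alpha_*\in(0,\infty]$ if
\begin{itemize}
\item[(i)] $N=m$ whp for every $\alpha<\alpha_*$, and
\item[(ii)] $N\le(\alpha_*+\eps)n$ whp for every $\alpha$ and every $\eps>0$.
\end{itemize}
In that case the critical load for storing all but a fraction $f$ of the patterns is $\alpha_*/(1-f)$.

The letters $c,C$ denote positive constants independent of $n$, and $n$ is always large. Unmarked norms are Euclidean or operator norms. For $w\in\R^n$, the numbers $w_1^*\ge\dots\ge w_n^*$ are the $|w_j|$ in decreasing order. The position of $j$ in this order, with ties broken by index, is its \emph{rank}. The rows of a matrix $A$ indexed by $Z$ form the matrix $A_Z$.

\section{Storage capacity -- known results}\label{sec:known}

\subsection{Statistical mechanics}

The error-free capacity predicted in \cite{Gar} is
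\[
\alpha_c(\kappa)=\big(E\,(g+\kappa)_+^2\big)^{-1},\qquad g\sim\mathcal N(0,1),
\]
so that $\alpha_c(0)=2$. The replica symmetric prediction for one site with errors is in \cite{GD}. Bouten \cite{Bou} found it unstable above capacity, and Gy\"orgyi and Reimann \cite{GR} studied its replacement by continuous replica symmetry breaking.

\subsection{Rigorous results -- a single perceptron}

The value $2$ follows from the counting of separable labelings \cite{Cov,Win}. For positive margins we quote the following result in the form given in \cite[Theorem 1]{Sto}. It is used only in Section \ref{sec:pos}.

\begin{theorem}[\cite{ST,Tal,StoG}]\label{thm:gar}
Fix $\kappa>0$ and $\alpha>0$. A unit vector $w$ with $H_\mu\cdot w>\kappa$ for all $\mu$ exists with probability at least $1-e^{-cn}$ if $\alpha<\alpha_c(\kappa)$, and with probability at most $e^{-cn}$ if $\alpha>\alpha_c(\kappa)$.
\end{theorem}

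For one perceptron with errors, counting bounds appear in \cite{VP} and Gaussian comparison bounds in \cite{Sto}. A recent preprint \cite{OAI} gives a variational formula for the free energy of one spherical perceptron with any bounded continuous potential. In all these works the inputs of the perceptron are the unaltered random patterns.

\subsection{Rigorous results -- whole networks}

For Hebbian couplings, tolerating a small fraction of wrong bits raises the number of stored patterns from order $n/\ln n$ \cite{MPRV} to order $n$ \cite{New}. It is also known that a network can have a set of fixed points as large as the middle layer of the cube; see the discussion in \cite{HTK}. We know of no earlier determination of the capacity defined in Section \ref{sec:setup}.

\section{Perceptron networks with errors}\label{sec:mech}

The following weighted form of the middle-layer example underlies the constructions that use errors.

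\begin{lemma}\label{lem:plane}
Let $u\in\R^n$ have nonzero entries and let $\tau\in\R$. Take couplings $-u_iu_j$ for $j\ne i$ and thresholds $-\tau u_i$, and rescale each site so that its couplings have unit norm. Every $\sigma$ with $|u\cdot\sigma-\tau|<\min_i|u_i|$ is $0$-stable. If $u\cdot\sigma=\tau$, then $\sigma$ is $\kappa$-stable for $\kappa=\min_i|u_i|/\|u\|$.
\end{lemma}
\begin{proof}
Before rescaling, the stability at site $i$ is $u_i^2-\sigma_iu_i(u\cdot\sigma-\tau)$. The couplings into $i$ have norm less than $|u_i|\|u\|$.
\end{proof}

It is therefore enough to move all patterns very close to one hyperplane. Here is the heuristic behind (\ref{eq:main}). A unit vector $u$ has room for about $v^{-2}$ entries of order $v$. One flip chosen among them can reduce $|u\cdot\sigma|$ from $v$ to about $v^3$. Going from constant to polynomially small values thus takes $\log_3\ln n$ flips. A pattern that has only a fraction $s$ of these flips must cross the remaining scales through adjustments of $u$. Such adjustments can serve $n$ patterns at a time, which suggests the condition $(1-s)m<n$.

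The next section shows that this accounting cannot be improved. It also shows that every network storing substantially more than $2n$ patterns must place nearly all the corresponding fixed points close to a hyperplane.

\section{Upper bounds on the storage capacity of networks with limited errors}\label{sec:upper}

In this section $\kappa=0$ and $k\le(s+o(1))\log_3\ln n$ with $0\le s<1$. We set $R=\lceil n^{0.99}\rceil$.

\subsection{Probabilistic analysis}

We use four standard facts.
\begin{itemize}
\item[(F1)] Any $K$ affine functions on $\R^D$ realize at most $(2e(1+K/D))^D$ sign vectors in $\{-,0,+\}^K$.
\item[(F2)] (Erd\H{o}s \cite{Erd}) If $w_J^*>0$, $\ell\ge0$ and $\xi$ is a uniform sign vector, then $P(|w\cdot\xi-T|\le\ell w_J^*)\le C(1+\ell)/\sqrt J$.
\item[(F3)] (Pajor \cite{Paj}) A family $\mathcal F\subset\{-1,1\}^V$ shatters at least $|\mathcal F|$ subsets of $V$. A set $Z$ is shattered if every sign vector on $Z$ is the restriction of a member of $\mathcal F$.
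\item[(F4)] (\cite{LPRT}) Whp $\|H\|\le C\sqrt n$. For fixed $\delta>0$, a random sign matrix $A$ with $n$ columns and at most $(1-\delta)n$ rows satisfies $\|A^T\lambda\|\ge c\sqrt n\|\lambda\|$ for all $\lambda$, with probability at least $1-e^{-cn}$.
\end{itemize}

Couplings may range over arbitrarily many scales, so we avoid nets. We use double sampling with a long second sample, an idea familiar from $\eps$-nets \cite{KPW}.

\begin{lemma}\label{lem:ghost}
For $\theta\in\Theta\subset\R^D$ and $1\le\mu\le t$, let $E_\mu(\theta)\subset\{-1,1\}^n$ have density at most $p_\mu\in(0,1]$. Suppose that for each $\xi$, whether $\xi\in E_\mu(\theta)$ is decided by the signs of at most $Qp_\mu$ affine functions of $\theta$. Then
\[
P\big(\exists\theta\in\Theta:\ H_\mu\in E_\mu(\theta)\text{ for all }\mu\le t\big)\le 2\,\big(2e(1+2tQ/D)\big)^D\,3^t\prod_\mu p_\mu .
\]
\end{lemma}
\begin{proof}
Put $H_\mu$ at a random position in a list of $n_\mu=\lceil1/p_\mu\rceil$ independent uniform vectors. Call an entry of this list a hit if it lies in $E_\mu(\theta)$. Suppose $\theta$ works for the patterns. The added vectors give at most $t$ hits on average, so with conditional probability at least $1/2$ there are at most $3t$ hits in total.

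Now condition on the lists. At most $2tQ$ affine functions decide all hits, so (F1) bounds the number of possible sets of hits. Fix such a set, with $h_\mu$ hits in list $\mu$ and $\sum h_\mu\le3t$. It contains all the patterns with probability $\prod h_\mu/n_\mu\le3^t\prod p_\mu$.
\end{proof}

\subsection{Estimating the number of patterns near a hyperplane}

The base $3$ in (\ref{eq:main}) comes from the next lemma.

\begin{lemma}\label{lem:queue}
Given at most $k$ numbers $x_i\ge0$, put $S(y)=\sum_{x_i<y}x_i$ and $\Phi(x)=\max_{0\le y\le x}(y-2S(y))$. For $0<a<b$,
\[
\int_a^b\frac{\Phi(x)}{x^2}\,dx\ \ge\ \ln\frac ba-k\ln3-1 .
\]
\end{lemma}
\begin{proof}
Consider a server that receives a job of length $2x_i$ at time $x_i$ and handles jobs in order of arrival. Let $F$ be its set of idle times, and let $y$ be the supremum of $\{0\}\cup(F\cap[0,x])$. All jobs that arrived before $y$ are finished by time $y$. Hence $F\cap[0,x]$ has length $y-2S(y)\le\Phi(x)$. By Fubini's theorem the integral is at least $\int_{F\cap[a,b]}(1/y-1/b)\,dy$.

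Job $i$ starts at a time $\tau_i\ge x_i$ and so ends by $3\tau_i$. It therefore removes at most $\ln3$ from $\int_a^bdy/y$.
\end{proof}

\begin{lemma}\label{lem:slab}
Fix $\beta>1/(1-s)$. Whp, for every $(w,T)\in\R^{n+1}$ with $w_R^*>0$, fewer than $\beta n$ patterns lie within distance $k$ of
\[
\{\sigma:\ |w\cdot\sigma-T|\le n^{1/5}w_R^*\}.
\]
\end{lemma}
\begin{proof}
Fix $s'>s$ with $\beta(1-s')>1$. Suppose $t=\lceil\beta n\rceil\le m$ patterns can be moved into such a set. For each of them, define $S_\mu$ and $\Phi_\mu$ as in Lemma \ref{lem:queue}, using the logarithms of the ranks of its flipped bits.

Take $a=\ln\ln n$ and $b=\frac1{10}\ln n$, so that $k\ln3\le(s+o(1))\ln(b/a)$. Summing Lemma \ref{lem:queue} over the patterns gives an $x_*\in[a,b]$ with $\sum_\mu\Phi_\mu(x_*)\ge(1-s-o(1))tx_*$. Let $x=\lceil x_*\rceil$. Let $y_\mu$ be the integer part of a maximizer in $\Phi_\mu(x_*)$, and let $z_\mu=\lceil S_\mu(y_\mu)\rceil$. Then $y_\mu-2z_\mu\ge\Phi_\mu(x_*)-3\ge-3$. So these nonnegative integers satisfy
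\begin{equation}\label{eq:types}
y_\mu\le\min(x,b),\qquad z_\mu\le x/2+2,\qquad \sum_\mu(y_\mu-2z_\mu)\ge(1-s')tx .
\end{equation}

Fix $x$, the $t$ patterns, integers satisfying (\ref{eq:types}), and the positions and signs of the entries of $w$ of ranks $1,\dots,R$. For a given $x$ there are at most $2^m(x+3)^{2t}(2n)^R=e^{o(nx)}$ choices. Here and below the error terms are uniform in $x\ge a$. After these choices $w_1^*,\dots,w_R^*$ are linear functions of $w$.

Put $J_\mu=\lceil e^{y_\mu}\rceil$. Let $\mathcal G_\mu$ be the family of sets of ranks smaller than $J_\mu$ whose product is at most $e^{z_\mu}$. With $\eta=x^{-1/2}$,
\[
|\mathcal G_\mu|\le e^{(1+\eta)z_\mu}\prod_{r\ge1}(1+r^{-1-\eta})\le e^{z_\mu+2\sqrt x+1}=:K_\mu .
\]
Undoing the flips of rank at least $J_\mu$ changes $w\cdot\sigma$ by at most $2kw^*_{J_\mu}$. Writing $\xi^G$ for $\xi$ flipped at the ranks in $G$, we see that $H_\mu$ lies in
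\[
E_\mu(w,T)=\big\{\xi:\ |w\cdot\xi^G-T|\le2kw_{J_\mu}^*+n^{1/5}w_R^*\ \text{ for some }G\in\mathcal G_\mu\big\}.
\]
By (F2), each $G$ contributes density at most $C(k+1)J_\mu^{-1/2}+Cn^{1/5}R^{-1/2}$. The first term dominates, since $J_\mu\le n^{0.1}+1$. So $E_\mu$ has density at most
\[
p_\mu=\min\{1,\ C(k+1)K_\mu e^{-y_\mu/2}\}\le e^{z_\mu-y_\mu/2+o(x)} .
\]
Membership in $E_\mu$ is decided by at most $2K_\mu$ linear functions of $(w,T)$, and $2K_\mu/p_\mu\le e^{x/2+o(x)}$ by (\ref{eq:types}). Lemma \ref{lem:ghost} with $D=n+1$ now bounds the probability, for the fixed choices, by
\[
\exp\big(-\tfrac12(\beta(1-s')-1)\,nx+o(nx)\big).
\]
The sum over all choices and all integers $x\ge a$ tends to zero.
\end{proof}

\subsection{Counting almost separable labelings}

Deleting a few small couplings will leave each site with a slightly negative margin. We therefore need a version of Cover's count that tolerates such a margin and holds for every choice of flips.

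Call a matrix $A$ with at most $n+1$ columns \emph{$\delta$-regular} if $\|A\|\le n^{0.501}$ and, whenever $|Z|\ge(1+\delta)n$, at most $R$ singular values of $A_Z$ are below $n^{0.48}$.

\begin{lemma}\label{lem:reg}
Fix $\delta>0$. Whp the following holds for all states $\sigma^\mu$ within distance $k$ of $H_\mu$, $\mu\le m$. Every submatrix of the matrix with rows $(\sigma^\mu,-1)$ is $\delta$-regular.
\end{lemma}
\begin{proof}
The norm is at most $\|H\|+2\sqrt{km}+\sqrt m\le n^{0.501}$. Suppose some $A_Z$ has $R+1$ small singular values. Intersect the span of their right singular vectors with the unit ball of $\ell_\infty$, and take a vertex. At least $R+1$ of its coordinates have modulus one. Padding it with zeros gives $(w,T)$ with $w_1^*=w_R^*=1$ and
\[
\sum_{\mu\in Z}(w\cdot\sigma^\mu-T)^2\le 2n^{1.96}.
\]
The flips change each term inside the square by at most $2k$. So at least $(1+\delta/2)n$ patterns satisfy $|w\cdot H_\mu-T|\le2n^{0.49}$. By (F2) this condition has density at most $p=Cn^{-0.005}$. Lemma \ref{lem:ghost} with $Q=2/p$, summed over sets of patterns, bounds the probability by $C^np^{\delta n/2-1}\to0$.
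\end{proof}

Fix $\eps>0$. For a matrix $A$ with $t$ rows, let $\Y(A)$ be the set of $y\in\{-1,1\}^t$ for which the column space of $A$ contains a \emph{witness} $z$, meaning that
\[
y_\mu z_\mu\ge-1\ \text{ for all }\mu,\qquad |z_\mu|>n^{0.1}\ \text{ for at least }\eps n/2\text{ indices }\mu .
\]

\begin{lemma}\label{lem:count}
If $A$ is $(\eps/20)$-regular and $(2+\eps)n\le t\le\alpha n$, then $|\Y(A)|\le e^{-cn}2^t$, where $c$ depends only on $\eps$ and $\alpha$.
\end{lemma}
\begin{proof}
Split the rows into a bounded number of blocks of size at most $\eps n/2$. For a constant $c_0>0$, every witness has $c_0n$ entries larger than $n^{0.1}$ in modulus within one block. So it suffices to fix a block $Y$ and count the set $\Y_Y$ of labelings that have a witness of this kind for $Y$.

For each value of $y_Y$, the members of $\Y_Y$ extending it form a family of sign vectors on $Y^c$. By (F3), $|\Y_Y|$ is at most the number of pairs $(y_Y,Z)$ such that this family shatters $Z\subset Y^c$. Since $|Y^c|\ge(2+\eps/2)n$, at most $e^{-cn}2^t$ pairs have $|Z|<(1+\eps/10)n$. Now fix a larger $Z$. We show that it occurs with at most $2^{|Y|-c_0n+o(n)}$ values of $y_Y$, which proves the lemma.

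\emph{Step 1: a well spread linear relation on $Z$.} Let $\Pi$ be the orthogonal projection of $\R^Z$ onto $\ker A_Z^T$. Suppose $\Pi_{\mu\mu}<n^{-0.06}$ on a set $Z_0$ of $2R+2$ indices. By taking the trace, $\R^{Z_0}$ has a subspace of dimension $R+1$ on which $\|\Pi h\|\le\sqrt2\,n^{-0.03}\|h\|$. On this subspace write $h-\Pi h=A_Zw$, with $w$ a linear and necessarily injective function of $h$. Then
\[
\|A_{Z\setminus Z_0}w\|\le\|\Pi h\|\le2n^{-0.03}\|A_Zw\|\le2n^{0.471}\|w\|,
\]
which contradicts regularity.

So all but $O(R)$ diagonal entries of $\Pi$ are at least $n^{-0.06}$. Apply $\Pi$ to a standard Gaussian vector and use Markov's inequality. This gives $\lambda\in\ker A_Z^T$ with $\|\lambda\|_1\le3t$ and $|\lambda_\mu|\ge n^{-0.04}$ for all but $O(n^{0.99})$ indices.

\emph{Step 2: a witness that is small on $Z$.} Suppose the family of $y_Y$ shatters $Z$. Then some extension $y\in\Y_Y$ has $y_\mu\lambda_\mu\ge0$ on $Z$. Let $z=Aw$ be its witness. We have $\sum_Z|\lambda_\mu|y_\mu z_\mu=0$ and $|z_\mu|\le y_\mu z_\mu+2$, so $\sum_Z|\lambda_\mu||z_\mu|\le6t$. Hence $|z_\mu|\le n^{0.05}$ on a set $Z'\subset Z$ with $|Z\setminus Z'|=O(n^{0.99})$.

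\emph{Step 3: such witnesses have few sign patterns.} Let $W$ be spanned by the right singular vectors of $A_{Z'}$ with singular value below $n^{0.48}$. Then $\dim W\le R$. Write $w=w'+w''$ with $w'\in W$ and $w''\perp W$. Step 2 gives $\|w''\|\le Cn^{0.07}$, and so $\|Aw''\|\le Cn^{0.571}$. Thus $|(Aw'')_\mu|\le n^{0.1}/4$ outside a set $U$ of size $O(n^{0.95})$. Put
\[
B=\{\mu\in Y\setminus U:\ |(Aw')_\mu|>n^{0.1}/2\}.
\]
Then $|B|\ge c_0n-o(n)$. On $B$ we have $|z_\mu|>1$, and hence $y_\mu=\mathrm{sign}\,z_\mu=\mathrm{sign}(Aw')_\mu$.

There are $e^{o(n)}$ choices of $Z'$ and $U$. Given these, (F1) applied on $W$ leaves $e^{o(n)}$ choices of $B$ and $y_B$. The rest of $y_Y$ has $2^{|Y|-|B|}$ possible values.
\end{proof}

We can now combine these estimates.

\begin{theorem}\label{thm:upper}
Let $\kappa=0$, $0\le s<1$ and $k\le(s+o(1))\log_3\ln n$. For all fixed $\alpha,\eps>0$, whp
\[
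N\le\Big(\max\Big\{2,\frac1{1-s}\Big\}+\eps\Big)n .
\]
\end{theorem}
\begin{proof}
Assume the conclusions of Lemma \ref{lem:slab} with $\beta=\alpha_{net}(s)+\eps/2$ and of Lemma \ref{lem:reg} with $\delta=\eps/20$. Suppose a network stores a set $M$ of $t=\lceil(\alpha_{net}(s)+\eps)n\rceil$ patterns through stable states $\sigma^\mu$.

Let $d=\lceil\ln^2n\rceil$. Since $d^2R/n\to0$, a random choice gives a set $I$ of $d$ sites with the following property: for distinct $i,j\in I$, the entry $X_{ji}$ has rank greater than $R$ in the $i$-th column of $X$. For $i\in I$, let $w^i$ be that column with its entries in $I$ replaced by zero, and let $\nu_i=(w^i)_R^*$. Each deleted entry has modulus at most $\nu_i$.

Let $A$ have rows $(\sigma^\mu_{I^c},-1)$, $\mu\in M$. It is $\delta$-regular. Put $y^i_\mu=\sigma_i^\mu$ and $z^i_\mu=w^i\cdot\sigma^\mu-T_i$. Then $z^i$ lies in the column space of $A$, and stability gives $y_\mu^iz_\mu^i>-d\nu_i$.

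If $\nu_i=0$, a large multiple of $z^i$ is a witness for $y^i$. If $\nu_i>0$, Lemma \ref{lem:slab} gives $\eps n/2$ indices with $|z^i_\mu|>n^{1/5}\nu_i$, so $z^i/(d\nu_i)$ is a witness. Thus $y^i\in\Y(A)$ for all $i\in I$.

Now fix $M$, $I$ and the positions of all flips in advance. There are $e^{O(n(k+1)\ln n)}$ choices. For each choice the states $\sigma^\mu$ are independent and uniform. So the $d$ vectors $y^i$ are uniform and independent of each other and of $A$. By Lemma \ref{lem:count}, the probability that $A$ is $\delta$-regular and all $y^i$ lie in $\Y(A)$ is at most $e^{-cdn}$. Since $(k+1)\ln n=o(d)$, the union bound tends to zero.
\end{proof}

\section{Raising the storage capacity}\label{sec:lower}

We keep $\kappa=0$ and show that Theorem \ref{thm:upper} is sharp.

\subsection{Loads below two}\label{sec:two}

No errors are needed for $\alpha<2$. We recall the argument. At site $i$, the labels $H_{\mu i}$ are independent of the input vectors $(H_{\mu j})_{j\ne i}$. By Winder's formula \cite{Win}, the number of strictly separable labelings is $\sum_Z(-1)^{|Z|-\mathrm{rank}\,Z}$, where $Z$ runs over all subsets of the $m$ inputs. So the site fails with at most twice the probability that a uniformly random subset is linearly dependent.

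For some $\delta>0$, such a subset has at most $(1-\delta)n$ members except with exponentially small probability. A uniform sign vector in $\R^{n-1}$ lies in a given $j$-dimensional subspace with probability at most $2^{j-n+1}$. Hence each site fails with probability at most $e^{-cn}$, and whp none fails.

\subsection{Two ways of reducing a residual}

We will build a vector $u$ for Lemma \ref{lem:plane} with $\tau=0$. The current value of $u\cdot\sigma^\mu$ is the \emph{residual} of pattern $\mu$.

The first tool adjusts $u$. It prescribes fewer than $n$ residuals and disturbs the others only slightly. Its proof uses the splitting into large and small entries familiar from compressed sensing \cite{CRT}.

\begin{lemma}\label{lem:ext}
Let $H'$ consist of $n-o(n)$ fixed columns of $H$. Let $D_0$ be a fixed set of at most $(1-3\delta)n$ rows, where $\delta>0$ is fixed. There are constants $\delta'>0$ and $\Gamma\ge1$ such that whp the following holds. For every $D\supset D_0$ with $|D\setminus D_0|\le\delta'n$ and every $r\in\R^D$, some $\Delta$ satisfies
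\[
H'_D\Delta=r,\qquad |(H'\Delta)_\mu|\le\Gamma\|r\|/\sqrt m\quad\text{for all }\mu\notin D .
\]
\end{lemma}
\begin{proof}
For small $\delta'$, (F4) and a union bound give $\|(H'_{D'})^T\lambda\|\ge c\sqrt n\|\lambda\|$ for all $\lambda$ and all $D'\supset D_0$ with $|D'\setminus D_0|\le2\delta'n$.

If no $\Delta$ exists, separate the column space of $H'$ from the compact convex set of allowed vectors. This gives $\lambda$ with $(H')^T\lambda=0$ and
\[
\lambda_D\cdot r>\Gamma\|r\|\,\|\lambda_{D^c}\|_1/\sqrt m .
\]
Form $D'$ by adding to $D$ the indices of the $\lfloor\delta'n\rfloor$ entries of $\lambda_{D^c}$ of largest modulus, or all of them if there are fewer. The remaining entries have Euclidean norm at most $\|\lambda_{D^c}\|_1/\sqrt{\delta'n}$. Therefore
\[
c\sqrt n\,\|\lambda_D\|\le\|(H'_{D'})^T\lambda_{D'}\|\le C\sqrt n\,\|\lambda_{D^c}\|_1/\sqrt{\delta'n}.
\]
For large $\Gamma$ the two displays contradict each other.
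\end{proof}

The second tool spends one flip. For $0<v\le V\le1$ with $v<1$, a \emph{$(V,v)$-ladder} is a set of sites on which $u$ takes the values $v,2v,\dots,\lceil V/v\rceil v$, each exactly $g=\lceil2\log_2(1/v)\rceil$ times. It has at most $2gV/v$ sites and contributes at most $8gV^3/v$ to $\|u\|^2$.

A pattern \emph{fits} the ladder if it carries both signs among the sites of each value. A uniform pattern fails to fit with probability at most $(2/v)2^{1-g}\le4v$. For a pattern that fits, a residual of modulus at most $V$ can be reduced to modulus at most $v$ with at most one flip. One simply subtracts the nearest multiple of $2v$.

\subsection{Alternating flips and adjustments}\label{sec:alt}

Let $s>0$, $k\ge(s-o(1))\log_3\ln n$ and $\alpha(1-s)<1$. Choose integers $1\le p<q$ and a number $\rho>1$ such that
\begin{equation}\label{eq:pq}
\alpha(1-p/q)<1,\qquad \rho^p<3,\qquad \frac1{q\ln\rho}<\frac s{\ln3}.
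\end{equation}
To do so, take $p/q$ just below $\min(s,1)$ and then $\rho^p$ just below $3$.

Divide the patterns into $q$ classes by their index modulo $q$. Let $D_\ell$ be the union of the $q-p$ classes $\ell,\ell-1,\dots,\ell-(q-p)+1$. By (\ref{eq:pq}), Lemma \ref{lem:ext} applies to each of these $q$ sets, with a common $\Gamma$.

\paragraph{The fixed entries of $u$.} Put $a=\lceil\sqrt{\ln\ln n}\,\rceil$ and $v_\ell=a^{-\rho^\ell}$. For large $n$ we have $v_{\ell+1}\le v_\ell/2$. Let $L$ be the first index with $v_L\le n^{-1/10}$. Then $L\le1+\ln\ln n/\ln\rho$ and $v_L\ge n^{-3/10}$. Reserve disjoint sets of sites for
\begin{itemize}
\item a \emph{starter}, consisting of $10a$ sites with value $v_0=1/a$;
\item a $(V_\ell,v_\ell)$-ladder for each $1\le\ell\le L$, where $V_\ell=3\Gamma v_{(\ell-p)_+}$;
\item a \emph{finishing} $(n^{-j/40},n^{-(j+1)/40})$-ladder for each $1\le j\le79$.
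\end{itemize}
This uses $o(n)$ sites. The other sites form the \emph{bulk}, where $u$ is initially zero. Only reserved bits will be flipped, and only bulk entries of $u$ will be adjusted. We use Lemma \ref{lem:ext} with the bulk columns as $H'$.

With $v=v_{(\ell-p)_+}$, ladder $\ell$ contributes $O(v^{3-\rho^p}\ln(1/v))$ to $\|u\|^2$. These terms sum to $o(1)$. The starter and the finishing ladders also contribute $o(1)$. So initially $\|u\|=o(1)$.

Call a sign vector \emph{typical} if it fits every ladder, has at least $a$ entries of each sign in the starter, and has initial residual of modulus at most $1/2$. A uniform vector is typical with probability $1-o(1)$. By Markov's inequality, whp the set $\mathcal E$ of atypical patterns has size $o(n)$, and the squares of all initial residuals sum to $o(n)$. Patterns in $\mathcal E$ will never be flipped.

\paragraph{Step $0$.} Use Lemma \ref{lem:ext} on $D_0\cup\mathcal E$ to make the residuals in $\mathcal E$ zero and leave those in $D_0\setminus\mathcal E$ unchanged. The others move by $o(1)$, so all have modulus at most $1$. With at most $a$ flips in the starter, reduce each typical residual to modulus at most $v_0$. Then use the lemma again to make all residuals in $D_0\cup\mathcal E$ zero. The others move by at most $\Gamma v_0$.

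\paragraph{Steps $\ell=1,\dots,L$.} Apply ladder $\ell$ to the typical patterns of class $\ell$ modulo $q$. Their residuals then have modulus at most $v_\ell$. All other residuals in $D_\ell\cup\mathcal E$ are zero from the preceding step. Use Lemma \ref{lem:ext} to make all residuals in $D_\ell\cup\mathcal E$ zero. Every residual outside this set moves by at most $\Gamma v_\ell$.

We must check that class $\ell$ enters step $\ell$ with residuals of modulus at most $V_\ell$. If $\ell>p$, the class lies in $D_{\ell-p-1}$, so its residuals were zero after step $\ell-p-1$. Since then they have moved by at most
\[
\Gamma(v_{\ell-p}+\dots+v_{\ell-1})\le2\Gamma v_{\ell-p}\le V_\ell .
\]
If $\ell\le p$, their moduli are at most $v_0+2\Gamma v_0\le V_\ell$.

\paragraph{The last step.} By the same estimate, all residuals after step $L$ have modulus at most $2\Gamma v_{L-p}\le2\Gamma n^{-1/30}$. It remains to make them smaller than every $|u_i|$. We first move the bulk entries away from zero while keeping the residuals in $\mathcal E$ equal to zero.

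Let $\Pi$ project the bulk coordinates onto $\ker H'_{\mathcal E}$. Since $|\mathcal E|=o(n)$, the bound in the proof of Lemma \ref{lem:ext} gives $H'_{\mathcal E}(H'_{\mathcal E})^T\succeq c^2nI$. Each column of $H'_{\mathcal E}$ has squared norm $|\mathcal E|$, so $\Pi_{jj}\ge1-|\mathcal E|/(c^2n)\ge1/2$ for all $j$.

Add $n^{-3/4}\Pi\zeta$ to the bulk of $u$, where $\zeta$ is a standard Gaussian vector. Whp every residual moves by at most $n^{-1/4}\ln n$, and so stays below $n^{-1/40}$ in modulus. Each bulk entry has modulus at most $n^{-2}$ with probability $O(n^{-5/4})$, so whp none has.

Apply the $79$ finishing ladders to each typical pattern. Every residual now has modulus at most $n^{-2}=\min_i|u_i|$. Equality has probability zero. Indeed, for $\mu\notin\mathcal E$ the rows of $H'_{\mathcal E\cup\{\mu\}}$ are linearly independent, by the same bound. So the Gaussian term gives the residual of $\mu$ a continuous law for each of the finitely many choices of flips.

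Lemma \ref{lem:plane} now makes all $m$ states stable. By (\ref{eq:pq}), each pattern has had at most $a+\lceil L/q\rceil+79\le k$ flips.

\medskip
Together with Section \ref{sec:upper}, this proves the main result.

\begin{theorem}\label{thm:main}
Let $\kappa=0$ and $k=(s+o(1))\log_3\ln n$ with fixed $s\ge0$. The capacity is $\max\{2,1/(1-s)\}$ if $s<1$, and it is infinite if $s\ge1$. If $s>1$, there is a network, independent of the patterns, that stores a fraction $1-o(1)$ of all $2^n$ sign vectors.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} gives property (ii) of the capacity. Sections \ref{sec:two} and \ref{sec:alt} give property (i).

For $s>1$, choose $1<\rho<3$ with $\ln3/\ln\rho<s$, and reserve the sites as above with $p=\Gamma=1$. Choose the bulk entries in $(n^{-2},2n^{-2})$ so that no state has residual $\pm n^{-2}$. A typical vector passes through the starter and then through every ladder in turn, with no adjustment of $u$. This takes at most $a+L+79\le k$ flips, and Lemma \ref{lem:plane} applies.
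\end{proof}

The couplings built in Section \ref{sec:alt} are symmetric before rescaling, and rescaling is irrelevant at zero margin. So for $s\ge1/2$, formula (\ref{eq:main}) is also the exact capacity of networks with symmetric, unnormalized couplings and zero diagonal.

\section{Storage capacity with a positive margin}\label{sec:pos}

A positive margin allows us to decouple about $\kappa^2n$ sites at once. Fix $\delta\in(0,1/6)$ and put $\theta=\delta^3\min(\kappa,1)^2/8$. For a sign matrix $A$ with $t$ rows, let $\Y'(A)$ be the set of $y$ for which some $w$ with $\|w\|\le1$ and some $T$ satisfy
\[
y_\mu((Aw)_\mu-T)\ge(1-\delta)\kappa\quad\text{for all but at most $\delta t$ indices }\mu .
\]

\begin{lemma}\label{lem:delete}
Let $b_k=\sum_{j\le k}\binom nj$ and $c_1>0$. Consider the event that a network stores $t$ patterns through states $\sigma^\mu$, and that $|\Y'(A)|\le e^{-c_1n}2^t$ for every $A$ obtained from the matrix $(\sigma^\mu)$ by deleting columns. This event has probability at most $2^m4^nb_k^m\,e^{-c_1\theta n^2/2}$.
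\end{lemma}
\begin{proof}
Given such a network, put each site in a set $I$ independently with probability $\theta$. The variable
\[
\sigma_i^\mu\Big(\sum_{j\notin I}X_{ji}\sigma_j^\mu-(1-\theta)T_i\Big)
\]
does not depend on whether $i\in I$. Its mean exceeds $(1-\delta/2)\kappa$ and its variance is at most $\theta$. By Chebyshev's inequality it falls below $(1-\delta)\kappa$ with probability at most $\delta/2$.

Let $A$ consist of the columns outside $I$. By Markov's inequality, column $i$ lies in $\Y'(A)$ with probability at least $1/2$, given $i\in I$. So there are sets $I'\subset I$ with $|I'|\ge\theta n/2$ such that all columns in $I'$ lie in $\Y'(A)$.

Now fix the stored patterns, the sets $I$ and $I'$, and the flips in advance. The columns are then independent and uniform, and a union bound finishes the proof.
\end{proof}

\begin{theorem}\label{thm:pos}
Fix $\kappa,\alpha,\eps>0$. There is $f_0>0$ such that $N\le(\alpha_c(\kappa)+\eps)n$ whp whenever $k\le f_0n$. For $k=o(n)$ the capacity is $\alpha_c(\kappa)$.
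\end{theorem}
\begin{proof}
Property (i) follows from Theorem \ref{thm:gar} and a union bound over the sites. For the upper bound let $t=\lceil(\alpha_c(\kappa)+\eps)n\rceil\le m$. We use a standard consequence of the bounded differences inequality: for $F\subset\{-1,1\}^D$,
\begin{equation}\label{eq:blow}
P(F)\,P(\mathrm{dist}(\cdot,F)\ge r)\le e^{-r^2/D}.
\end{equation}

Call a sign matrix $A_0$ with $t$ rows \emph{hard} if at most half of all $y$ admit a $w$ with $\|w\|\le1$ and $y_\mu(A_0w)_\mu\ge(1-2\delta)\kappa$ for all but at most $6\delta t$ indices. Deleting columns preserves hardness.

Apply Theorem \ref{thm:gar} at a fixed margin slightly below $\kappa$ and a fixed load slightly below $t/n$, and sum over the exceptional rows. For small $\delta$, this shows that a random $t\times n$ sign matrix is hard whp. By (\ref{eq:blow}) and a union bound over $2^m$ sets, whp every $t$ rows of $H$ differ from a hard matrix in at most $n^{7/4}$ entries. The matrix $(\sigma^\mu)$ then differs from a hard matrix in at most $2\alpha f_0n^2$ entries.

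So let $A=A_0+\Delta$, where $A_0$ is hard and $\|\Delta\|_F^2\le8\alpha f_0n^2$. In the definition of $\Y'(A)$ we may assume $|T|\le\sqrt n+\kappa$. By Sudakov's inequality \cite{Ver}, the ellipsoid $\{\Delta w:\|w\|\le1\}$ is covered by $\exp(C\|\Delta\|_F^2/r^2)$ balls of radius $r$. Hence, for small $f_0$, the vectors $\Delta w-T\mathbf 1$ have a net of radius $\delta^{3/2}\kappa\sqrt t$ and size at most $e^{\delta^2t/2}$. Each $y\in\Y'(A)$ lies, for some $b$ in the net, in
\[
\Y_b=\{y:\ \exists\,\|w\|\le1,\ \ y_\mu(A_0w+b)_\mu\ge(1-2\delta)\kappa\ \text{ for all but at most }2\delta t\text{ indices}\}.
\]

Suppose $\Y_b$ has density greater than $4e^{-\delta^2t}$. By (\ref{eq:blow}), for more than half of all $y$, both $y$ and $-y$ are within distance $\delta t$ of $\Y_b$. Let $w$ and $w'$ be the corresponding vectors. Adding the two inequalities cancels $b$. So $(w-w')/2$ gives $y$ the margin $(1-2\delta)\kappa$ on all but at most $6\delta t$ rows of $A_0$, contrary to hardness.

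Thus $\Y'(A)$ has density at most $4e^{-\delta^2t/2}$. Since $b_k\le(e/f_0)^{f_0n}$, the bound in Lemma \ref{lem:delete} tends to zero when $f_0$ is small.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\kappa=n^{-\gamma}$ with fixed $0<\gamma<1/2$. The capacity is $2$ if $k\le\kappa^2n/\ln^2n$, and it is infinite if $k\ge\kappa^2n\ln^4n$.
\end{theorem}
\begin{proof}
Loads below $2$ are stored by Theorem \ref{thm:gar} with a small fixed margin. Let $t=\lceil(2+\eps)n\rceil$. Any $t$ points of $\R^n$ have at most $2\sum_{j\le n}\binom{t-1}j$ affinely separable labelings \cite{Cov}. For small $\delta$ it follows that $|\Y'(A)|\le e^{-c_1n}2^t$ for every $A$. The bound in Lemma \ref{lem:delete} is then $\exp(O(n(k+1)\ln n)-c\kappa^2n^2)$, which proves the first claim.

For the second, put $B=\lfloor(3\kappa\ln n)^{-2}\rfloor$. Split the sites into blocks of sizes between $B$ and $2B$, with no couplings between blocks. In each block use Lemma \ref{lem:plane}, with $u$ equal to $1,2,\dots,2^J$ on $J+1$ special sites and to $1$ elsewhere. Here $\sqrt B\ln n\le2^J<2\sqrt B\ln n$, so $\|u\|\le3\sqrt B\ln n\le1/\kappa$.

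The special sites can produce every odd sum of modulus less than $2^{J+1}$. By Hoeffding's inequality, whp the remaining sum has modulus at most $\sqrt B\ln n$ in every block of every pattern. Choose $\tau\in\{0,1\}$ according to parity. Then $J+1$ flips per block achieve $u\cdot\sigma=\tau$. In total this is $O(\kappa^2n\ln^3n)$ flips per pattern.
\end{proof}

Take $k=0$ in Theorems \ref{thm:main} and \ref{thm:pos}. For each fixed $\kappa\ge0$, a network that may lose a fraction $f$ of its patterns then has critical load $\alpha_c(\kappa)/(1-f)$. Table \ref{tab} shows this next to the upper bounds computed in \cite{Sto}. Those bounds concern one site with Gaussian patterns, which is free to choose its own lost set.

\begin{table}[h]
\caption{Critical loads when a fraction $f$ of the patterns may be lost}\label{tab}\vspace{.1in}
\centering
\begin{tabular}{||c||c|c|c|c|c|c||}\hline\hline
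$\kappa$ & $0$ & $0$ & $0.5$ & $0.5$ & $1$ & $1$\\\hline
$f$ & $0.05$ & $0.20$ & $0.15$ & $0.35$ & $0.20$ & $0.50$\\\hline\hline
one site, upper bound of \cite{Sto} & $3.567$ & $13.080$ & $2.645$ & $9.762$ & $1.372$ & $7.164$\\\hline
whole network, exact & $2.105$ & $2.500$ & $1.131$ & $1.479$ & $0.649$ & $1.039$\\\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We determined the capacity of Gardner's network for uniform binary patterns when its fixed points may contain a limited number of wrong bits. At zero margin the whole transition from $2$ to infinity takes place between $\frac12\log_3\ln n$ and $\log_3\ln n$ errors per pattern, and follows (\ref{eq:main}). At a fixed positive margin, neither $o(n)$ errors per pattern nor a choice among linearly many patterns changes the number that can be stored.

These are asymptotic statements about fixed points. Our networks above load $2$ have vanishing margins, and we do not claim that they correct noisy inputs. Three questions are left open here: how the thresholds change if basins of attraction are required, what the capacity is at a fixed $\kappa>0$ when $k$ is a fixed fraction of $n$, and whether symmetric couplings reach the value $2$ for $s<1/2$.

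\begin{thebibliography}{99}\small
\bibitem{Bou} M. Bouten. Replica symmetry instability in perceptrons. \emph{J. Phys. A} 27, 1994.
\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{Cov} T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
\bibitem{Erd} P. Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 1945.
\bibitem{Gar} E. Gardner. The space of interactions in neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem{GD} E. Gardner and B. Derrida. Optimal storage properties of neural network models. \emph{J. Phys. A} 21, 1988.
\bibitem{GR} G. Gy\"orgyi and P. Reimann. Beyond storage capacity in a single model neuron: continuous replica symmetry breaking. arXiv:cond-mat/0003360.
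\bibitem{HTK} C. Hillar, N. Tran and K. Koepsell. Robust exponential binary pattern storage in Little-Hopfield networks. arXiv:1206.2081.
\bibitem{KPW} J. Koml\'os, J. Pach and G. Woeginger. Almost tight bounds for $\eps$-nets. \emph{Discrete Comput. Geom.} 7, 1992.
\bibitem{LPRT} A. Litvak, A. Pajor, M. Rudelson and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.} 195, 2005.
\bibitem{MPRV} R. McEliece, E. Posner, E. Rodemich and S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory} 33, 1987.
\bibitem{New} C. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks} 1, 1988.
\bibitem{OAI} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, September 2026.
\bibitem{Paj} A. Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
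\bibitem{ST} M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. \emph{Comm. Math. Phys.} 234, 2003.
\bibitem{StoG} M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979.
\bibitem{Sto} M. Stojnic. Spherical perceptron as a storage memory with limited errors. arXiv:1306.3809.
\bibitem{Tal} M. Talagrand. \emph{Mean Field Models for Spin Glasses}. Springer, 2011.
\bibitem{VP} S. Venkatesh and D. Psaltis. On reliable computation with formal neurons. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 14, 1992.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Win} R. Winder. Partitions of $N$-space by hyperplanes. \emph{SIAM J. Appl. Math.} 14, 1966.
\end{thebibliography}

\end{document}
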